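# The Bias of Maximum Likelihood Hyperparameters for Preconditioned Gradient-Enhanced Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of a gradient-enhanced covariance matrix can be kept below any threshold $\kappa_{\max}$ with the diagonal preconditioner and nugget of Marchildon and Zingg. The marginal likelihood can then be maximized without constraints. In this paper we ask whether the maximizer is correct when the noise-free data come from a Gaussian process with the assumed Gaussian kernel. In general it is not, and the error does not vanish with the nugget. For densely sampled data in $d$ dimensions, every inverse length scale converges almost surely to $\sqrt{(d+3)/2}$ times its true value as $\kappa_{\max}\to\infty$. We also determine the transition from no bias to this limit. It takes place when the number of evaluation points is of order $(\ln\kappa_{\max}/\ln\ln\kappa_{\max})^{d+1}$. No other nugget matrix of comparable size removes the bias, and without the preconditioner the bias is unbounded. Finally, a corrected likelihood that uses the same Cholesky factor is shown to recover both the length scales and the variance.

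**Keywords:** Gaussian process · Nugget · Condition number · Maximum likelihood

## 1 Introduction

Gaussian processes (GPs) are widely used as surrogates for expensive simulations, and they can incorporate gradients when the simulation supplies them. The surrogate depends on a variance and on inverse length scales $\gamma_1,\dots,\gamma_d$, which are usually fitted by maximum likelihood. These hyperparameters set the width of the error bars. They are also read as measures of how quickly the function varies with each input.

With the Gaussian kernel, the covariance matrix is often too ill-conditioned for the likelihood to be evaluated. Marchildon and Zingg [8] resolve this by scaling the gradient-enhanced matrix to have a unit diagonal and then adding a nugget of order $n_x/\kappa_{\max}$, where $n_x$ is the number of evaluation points. The bound $\kappa_{\max}$ then holds for every $\boldsymbol\gamma$, so it no longer restricts the search for the hyperparameters. However, the nugget represents noise that the data do not contain, and the preconditioner ties the size of this noise to $\boldsymbol\gamma$. It is therefore natural to ask which hyperparameters the unrestricted search selects.

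Existing theory covers other situations. Without a nugget, Loh and Lam [5] proved consistency of a sieve estimator on lattices. Deterministic responses were studied by Xu and Stein [15] and by Pramanick and Karvonen [10], who also review later consistency results. The likelihood for a fixed data set is examined in [4,16]. For noisy data with a correctly modelled nugget, Qaqish, Banerjee and Li [11] prove consistency with sharp rates. Less is known about a nugget that is added only for numerical reasons. Andrianakis and Challenor [1] showed that it can change the shape of the likelihood. Hegde, Cockayne and Oates [3] observed numerically that it can produce far too short a length scale. Scott [12] studies a related effect of finite precision. To our knowledge, the limit of the estimator under a numerical nugget has not been identified, with or without gradients.

We identify this limit. If the true hyperparameters are $\boldsymbol\gamma^\circ$, the preconditioning method selects $\boldsymbol\gamma^*$ with

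$$\Big(\frac{\gamma_j^*}{\gamma_j^\circ}\Big)^2=1+\frac{d+1}{2}\,\frac{n_x}{n_x+n_*}+o(1),\qquad n_*\sim\frac1{(d+1)!}\Big(\frac{\ln\kappa_{\max}}{\ln\ln\kappa_{\max}}\Big)^{d+1}.\tag{1}$$

The formula does not involve the domain or the distribution of the evaluation points, which may be chosen adaptively. The proof uses a classical expansion of the kernel [13] to show that the likelihood sees only the Taylor coefficients of the function up to order about $\ln\kappa_{\max}/\ln\ln\kappa_{\max}$. The analogous scale $\ln n_x/\ln\ln n_x$ is already known to govern the noisy problem; see [10,11].

Sections 2 and 3 fix the notation and the setting. The two terms of the likelihood are analysed in Section 4, and the bias is derived in Section 5. The correction is given in Section 6, followed by consequences for common sampling plans in Section 7 and conclusions in Section 8.

## 2 Notation

Vectors are bold, matrices are sans-serif, and inequalities between vectors are entrywise. For a multi-index $\alpha\in\mathbb N_0^d$, the symbols $|\alpha|$, $\alpha!$ and $\boldsymbol x^\alpha$ have their usual meanings. Cubes are closed and parallel to the axes.

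The dimension $d$ is fixed. Limits are taken along a sequence of problems whose index is suppressed, and inequalities are claimed for all sufficiently late problems. The positive constants $c$ and $C$ may change from line to line. They may depend on the sample path and on fixed sets and parameters, but not on the index.

## 3 Gaussian process

### 3.1 Preconditioned covariance matrix

The kernel is $k(\boldsymbol x,\boldsymbol y;\boldsymbol\gamma)=\exp(-\frac12\sum_j\gamma_j^2(x_j-y_j)^2)$. For a function $u$, the vector $\boldsymbol u_\nabla\in\mathbb R^{n_x(d+1)}$ lists $u,\partial_1u,\dots,\partial_du$ at the evaluation points. Let $\mathsf K_\nabla$ be the covariance matrix of $\boldsymbol u_\nabla$ when $u$ is a GP with kernel $k$. The preconditioner is $\mathsf P=\operatorname{diag}(1,\gamma_1,\dots,\gamma_d)\otimes\mathsf I_{n_x}$, and $\tilde{\mathsf K}_\nabla=\mathsf P^{-1}\mathsf K_\nabla\mathsf P^{-1}$.

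The method of [8] factorizes $\tilde{\mathsf K}_\nabla+\eta\mathsf I$ and multiplies the factor by $\mathsf P$. The fitted covariance matrix is thus (see also [9, Section 5.1])

$$\Sigma_\nabla=\sigma^2(\mathsf K_\nabla+\eta\mathsf P^2).\tag{2}$$

Our results allow a general nugget $\eta>0$. The one derived in [8] satisfies

$$\frac{n_x}{\kappa_{\max}-1}\le\eta\le\frac{(1+\sqrt d)\,n_x}{\kappa_{\max}-1}.\tag{3}$$

### 3.2 Marginal likelihood

Let $f$ be the function of interest, and let $\hat{\mathbf 1}$ be the data vector of the constant function $1$. Define

$$Q(\boldsymbol\gamma)=\min_\beta\,(\boldsymbol f_\nabla-\beta\hat{\mathbf 1})^\top(\mathsf K_\nabla+\eta\mathsf P^2)^{-1}(\boldsymbol f_\nabla-\beta\hat{\mathbf 1}),\qquad D(\boldsymbol\gamma)=\ln\det(\mathsf I+\tilde{\mathsf K}_\nabla/\eta).\tag{4}$$

Maximizing the likelihood $L$ over the constant mean $\beta$ and the variance gives $\sigma^2=Q/(n_x(d+1))$. Up to an additive constant, $-2\ln L$ then equals

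$$F(\boldsymbol\gamma)=n_x(d+1)\ln Q(\boldsymbol\gamma)+2n_x\sum_{j=1}^d\ln\gamma_j+D(\boldsymbol\gamma).\tag{5}$$

### 3.3 Function of interest and evaluation points

Throughout, $f$ is a sample path of the GP with constant mean $\beta_\circ$ and covariance $\sigma_\circ^2k(\cdot,\cdot;\boldsymbol\gamma^\circ)$, where $\sigma_\circ>0$. Its values and gradients are observed exactly. We write $f_0=f-\beta_\circ$ and

$$\varepsilon=\frac\eta{n_x},\qquad \ell=\ln\frac1\varepsilon,\qquad m=\frac{\ell}{\ln\ell},\qquad n_*=\frac{m^{d+1}}{(d+1)!}.\tag{6}$$

Under Eq. (3) we have $\ell=\ln\kappa_{\max}+O(1)$. Fix a cube $B$. After a translation and dilation we may take $B=[-1,1]^d$.

**Definition 1.** A sequence of evaluation sets and nuggets is *admissible* if:

1. $\varepsilon\to0$, and all evaluation points lie in a fixed bounded set;
2. there are $h,\rho>0$, with $hm\to0$ and $\ln(1/\rho)=o(\ell)$, such that every cube of side $h$ in $B$ contains at least $\rho n_x$ evaluation points.

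Points may cluster or coincide. Admissibility implies $n_x\ge\lfloor1/h\rfloor^d$, and hence $n_x/m^d\to\infty$.

All sequences below are admissible. All results hold on a single event of probability one that does not depend on the sequence, so the evaluation points may depend on $f$.

We let $G=\prod_j[\underline\gamma_j,\overline\gamma_j]$ be any box with $0<\underline\gamma_j\le\gamma_j^\circ$ and $\overline\gamma_j\ge\sqrt{(d+3)/2}\,\gamma_j^\circ$. The error in $\boldsymbol\gamma$ is measured by

$$s_j=\ln(\gamma_j/\gamma_j^\circ),\qquad S=\textstyle\sum_js_j.$$

## 4 Asymptotic form of the marginal likelihood

### 4.1 The effect of a nugget

The reproducing kernel Hilbert space of $k$ has the orthonormal basis [13]

$$\phi_\alpha(\boldsymbol x)=\frac{\boldsymbol\gamma^\alpha\boldsymbol x^\alpha}{\sqrt{\alpha!}}\,e^{-\frac12\sum_j\gamma_j^2x_j^2}.$$

In terms of the unitary Fourier transform, its norm is [14, Theorem 10.12]

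$$\|g\|_{\boldsymbol\gamma}^2=(2\pi)^{-d/2}\Big(\prod_j\gamma_j\Big)\int|\hat g(\boldsymbol\omega)|^2e^{\frac12\sum_j\omega_j^2/\gamma_j^2}\,d\boldsymbol\omega.\tag{7}$$

Every entire function, whether or not it lies in this space, has an expansion $u=\sum_\alpha c_\alpha(u)\phi_\alpha$. It is obtained from the Taylor series of $u\,e^{\frac12\sum_j\gamma_j^2x_j^2}$. For the constant function this gives $c_0(1)=1$ and $|c_\alpha(1)|\le1$. Suppressing the dependence on $\boldsymbol\gamma$, we write

$$T_M(u)=\sum_{|\alpha|\le M}c_\alpha(u)^2,\qquad T_M^*=\min_\beta T_M(f-\beta).$$

Let $|u|_{\boldsymbol\gamma}^2=\|\mathsf P^{-1}\boldsymbol u_\nabla\|^2/n_x$. By averaging, every cube of side $h$ in $B$ contains an evaluation point at which

$$u^2+\sum_j\gamma_j^{-2}(\partial_ju)^2\le|u|_{\boldsymbol\gamma}^2/\rho.\tag{8}$$

The standard ridge regression identity gives

$$Q(\boldsymbol\gamma)=\min_{\beta,g}\big\{\varepsilon^{-1}|f-\beta-g|_{\boldsymbol\gamma}^2+\|g\|_{\boldsymbol\gamma}^2\big\},\tag{9}$$

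and the minimizing $\beta+g$ is the mean of the surrogate. Eqs. (7) and (9) show that

$$Q(\boldsymbol\gamma)\big/\textstyle\prod_j\gamma_j\ \text{ is nonincreasing in each }\gamma_j.\tag{10}$$

We represent $f_0=\sigma_\circ\sum_\alpha\zeta_\alpha\phi_\alpha(\cdot;\boldsymbol\gamma^\circ)$ with independent standard normal $\zeta_\alpha$. Almost surely $\sum_\alpha2^{-|\alpha|}\zeta_\alpha^2<\infty$, and then

$$|f(\boldsymbol z)|\le Ce^{C\|\boldsymbol z\|^2}\ \text{ on }\mathbb C^d,\qquad |c_\alpha(f_0)|\le C^{1+|\alpha|}.\tag{11}$$

The first bound follows from the Cauchy–Schwarz inequality. The second follows from the first by Cauchy's estimate with radii $\sqrt{1+\alpha_j}$, and it is uniform for $\boldsymbol\gamma\in G$.

We need one published inequality.

**Lemma 1** (Madych and Nelson [7, Lemma 1]). *There is a constant $C_d$ with the following property. Divide a cube into $q^d$ equal subcubes, where $q\ge C_d(M+1)$, and select a point in each. A polynomial of total degree at most $M$ that is bounded by $1$ in absolute value at these points is bounded by $e^{2dC_d(M+1)}$ on the cube.*

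The next lemma shows that the nugget hides the coefficients of order above $m$ and leaves those of order below $m$ visible.

**Lemma 2.** *Fix $C_0\ge1$ and $0<\delta<1$. The following hold uniformly for $\boldsymbol\gamma\in G$.*

*(a) $\sum_{|\alpha|>(1+\delta)m}C_0^{|\alpha|}\,|\phi_\alpha|_{\boldsymbol\gamma}\le\sqrt\varepsilon\,e^{-\delta\ell/4}$.*

*(b) Suppose that $|c_\alpha(u)|\le C_0^{m+|\alpha|}$ for all $\alpha$ and that $|u|_{\boldsymbol\gamma}\le C_0^m\sqrt\varepsilon$. Then $|c_\alpha(u)|\le e^{-\delta\ell/4}$ for $|\alpha|\le(1-\delta)m$.*

*Proof.* Since $m\ln m\sim\ell$ and $m=o(\ell)$, Stirling's formula gives, for fixed $a>0$,

$$\sum_{\nu>am}C^\nu/\sqrt{\nu!}=e^{-a\ell/2+o(\ell)}.\tag{12}$$

There are at most $d^\nu$ indices with $|\alpha|=\nu$, and they satisfy $d^{-\nu}\nu!\le\alpha!\le\nu!$. On a bounded set, $\phi_\alpha$ and its gradient are therefore at most $C^{\nu+1}/\sqrt{\nu!}$ in magnitude. Part (a) now follows from Eq. (12) with $a=1+\delta$.

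For (b), let $p=\sum_{|\alpha|\le2m}c_\alpha(u)\boldsymbol\gamma^\alpha\boldsymbol x^\alpha/\sqrt{\alpha!}$. By Eq. (12), $p$ differs from $u\,e^{\frac12\sum_j\gamma_j^2x_j^2}$ by at most $e^{-\ell+o(\ell)}$ on $B$. By Eq. (8), every cube of side $h$ in $B$ thus contains a point where $|p|\le e^{-\ell/2+o(\ell)}$. Since $hm\to0$, Lemma 1 extends this bound to all of $B$.

Bernstein's inequality says that a univariate polynomial of degree $M$ grows by at most a factor $(1+\sqrt2)^M$ from $[-1,1]$ to the unit disc. Applying it in each variable, followed by Cauchy's estimate, bounds every coefficient of $p$ by $e^{-\ell/2+o(\ell)}$. For $|\alpha|\le(1-\delta)m$ we have $\sqrt{\alpha!}/\boldsymbol\gamma^\alpha\le e^{(1-\delta)\ell/2+o(\ell)}$, and (b) follows. ∎

### 4.2 Data-fit term

**Lemma 3.** *For fixed $0<\delta<1$, uniformly for $\boldsymbol\gamma\in G$,*

$$\sqrt{T^*_{(1-\delta)m}}-e^{-\delta\ell/5}\le\sqrt{Q(\boldsymbol\gamma)}\le\sqrt{T_{(1+\delta)m}(f_0)}+e^{-\delta\ell/5}.$$

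*Proof.* In Eq. (9), take $\beta=\beta_\circ$ and $g=\sum_{|\alpha|\le(1+\delta)m}c_\alpha(f_0)\phi_\alpha$. Lemma 2(a) and Eq. (11) give the upper bound. In particular, $Q\le C^m$.

Now let $(\beta,g)$ be the minimizer and put $u=f-\beta-g$. Then $\sup|g|\le\|g\|_{\boldsymbol\gamma}\le C^m$ and $|u|_{\boldsymbol\gamma}\le C^m\sqrt\varepsilon$. At some evaluation point $|u|\le|u|_{\boldsymbol\gamma}$, so $|\beta|\le C^m$. Lemma 2(b) therefore applies to $u$ and gives $T_{(1-\delta)m}(u)\le Cm^de^{-\delta\ell/2}$. The lower bound follows from $Q\ge T_{(1-\delta)m}(g)$ and the triangle inequality. ∎

The size of $Q$ drops from order $m^d$ at $\boldsymbol\gamma^\circ$ to order $m^{d/2}$ at every $\boldsymbol\gamma>\boldsymbol\gamma^\circ$. This drop causes the bias. To describe it, let

$$Q_0=\frac{\sigma_\circ^2(m/2)^{d/2}}{\Gamma(1+d/2)},\qquad \Lambda(\boldsymbol\gamma)=\begin{cases}-\frac12\sum_j\ln\big(1-(\gamma_j^\circ/\gamma_j)^2\big)&\text{if }\boldsymbol\gamma>\boldsymbol\gamma^\circ,\\ +\infty&\text{otherwise,}\end{cases}$$

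$$Q_1=\frac{\sigma_\circ^2m^d}{d!},\qquad \Delta(\boldsymbol\gamma)=\ln\frac{Q(\boldsymbol\gamma)}{Q_1}+\frac{2mS}{d+1}.$$

**Proposition 1.** *If $\boldsymbol\gamma\to\boldsymbol\gamma^\infty>\mathbf0$, then $\ln(Q(\boldsymbol\gamma)/Q_0)\to\Lambda(\boldsymbol\gamma^\infty)$.*

*Proof.* See Section A.1. ∎

**Proposition 2.** *We have $\Delta(\boldsymbol\gamma^\circ)\to0$, and $\Delta(\boldsymbol\gamma)\ge cm\|\boldsymbol s\|-C$ on $G$. If $m\boldsymbol s\to\boldsymbol a\in\mathbb R^d$, then $\liminf\Delta(\boldsymbol\gamma)\ge0$, with strict inequality when $\boldsymbol a\ne\mathbf0$.*

*Proof.* See Section A.2. ∎

### 4.3 Determinant term

The effective number of observations is $n_{\rm eff}(\boldsymbol\gamma)=\operatorname{tr}\big(\tilde{\mathsf K}_\nabla(\tilde{\mathsf K}_\nabla+\eta\mathsf I)^{-1}\big)$.

**Proposition 3.** *Uniformly on $G$,*

$$n_{\rm eff}\sim\frac{m^d}{d!},\qquad D(\boldsymbol\gamma)-D(\boldsymbol\gamma^\circ)=2n_*S+o(n_*\|\boldsymbol s\|),\qquad 0\le D\le Cm^d\ell.$$

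*Proof.* Let $\boldsymbol v_\alpha=n_x^{-1/2}\mathsf P^{-1}(\phi_\alpha)_\nabla$ and $\mathsf A=\tilde{\mathsf K}_\nabla/n_x=\sum_\alpha\boldsymbol v_\alpha\boldsymbol v_\alpha^\top$. The numbers $\tau_\alpha=\boldsymbol v_\alpha^\top(\mathsf A+\varepsilon\mathsf I)^{-1}\boldsymbol v_\alpha$ lie in $[0,1]$ and sum to $n_{\rm eff}$. Since $\tau_\alpha\le|\phi_\alpha|_{\boldsymbol\gamma}^2/\varepsilon$, Lemma 2(a) gives

$$\sum_{|\alpha|>(1+\delta)m}(1+|\alpha|)\tau_\alpha\to0.$$

For $|\alpha|\le(1-\delta)m$, let $g$ minimize $\varepsilon^{-1}|\phi_\alpha-g|_{\boldsymbol\gamma}^2+\|g\|_{\boldsymbol\gamma}^2$. The normal equations give $c_\alpha(g)=\tau_\alpha$. The minimum is at most $1$, as the choice $g=\phi_\alpha$ shows. Lemma 2(b), applied to $\phi_\alpha-g$, yields $1-\tau_\alpha\le e^{-\delta\ell/4}$.

For integer $M$ we have $\sum_{|\alpha|\le M}1=\binom{M+d}{d}$ and $\sum_{|\alpha|\le M}\alpha_j=\binom{M+d}{d+1}$. As $\delta$ is arbitrary, $n_{\rm eff}\sim m^d/d!$ and $\sum_\alpha\alpha_j\tau_\alpha\sim n_*$.

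Next, $\partial\phi_\alpha/\partial s_j=(\alpha_j-\gamma_j^2x_j^2)\phi_\alpha$, so $\partial\boldsymbol v_\alpha/\partial s_j=\alpha_j\boldsymbol v_\alpha+\mathsf E_j\boldsymbol v_\alpha$. Here $\mathsf E_j$ acts separately on the entries $(w_0,\dots,w_d)$ belonging to each evaluation point $\boldsymbol x$, by

$$(\mathsf E_j\boldsymbol w)_i=-\gamma_j^2x_j^2w_i-\delta_{ij}(2\gamma_jx_jw_0+w_j).$$

Hence $\|\mathsf E_j\|\le C$, and

$$\frac{\partial D}{\partial s_j}=2\sum_\alpha\alpha_j\tau_\alpha+2\operatorname{tr}\big(\mathsf E_j\mathsf A(\mathsf A+\varepsilon\mathsf I)^{-1}\big)=2n_*(1+o(1))+O(n_{\rm eff}).$$

Integrating from $\mathbf0$ to $\boldsymbol s$ gives the second claim.

Finally, adding the rank-one terms of $\mathsf A$ one at a time gives $D\le\sum_\alpha\ln(1+\|\boldsymbol v_\alpha\|^2/\varepsilon)$. The third claim follows from $\|\boldsymbol v_\alpha\|^2\le\operatorname{tr}\mathsf A=d+1$ and Lemma 2(a). ∎

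## 5 Bias of the hyperparameters

### 5.1 A family of objectives

The likelihoods that we compare differ only in two coefficients.

**Lemma 4.** *Fix $p>0$ and $q\ge0$. Let $\boldsymbol\gamma^*$ minimize over $G$ an objective of the form*

$$p\,n_x\ln(Q/Q_0)+2(qn_x+n_*)S+o(n_*),$$

*where the error term is uniform on $G$. Then, for every $j$,*

$$\Big(\frac{\gamma_j^*}{\gamma_j^\circ}\Big)^2=\min\Big\{1+\frac{p\,n_x}{2(qn_x+n_*)},\ \Big(\frac{\overline\gamma_j}{\gamma_j^\circ}\Big)^2\Big\}+o(1).\tag{13}$$

*Proof.* It suffices to treat subsequences along which $n_x/(n_x+n_*)\to\theta\in[0,1]$ and $\boldsymbol\gamma^*\to\boldsymbol\gamma^\infty$.

Suppose that $\theta>0$, and put $\theta'=q\theta+1-\theta$. Divide the objective by $n_x+n_*$ and compare $\boldsymbol\gamma^*$ with any fixed point of $G$. By Proposition 1, $\boldsymbol\gamma^\infty$ minimizes $p\theta\Lambda+2\theta'S$ over $G$. With $t_j=(\gamma_j/\gamma_j^\circ)^2$, this function is finite only when all $t_j>1$, and it then equals

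$$\sum_j\Big[\theta'\ln t_j-\frac{p\theta}2\ln\Big(1-\frac1{t_j}\Big)\Big].$$

The derivative of the $j$-th term has the sign of $\theta'(t_j-1)-p\theta/2$. This gives Eq. (13).

Suppose that $\theta=0$. Then $n_x=o(n_*)$, and we must show that $\boldsymbol\gamma^*\to\boldsymbol\gamma^\circ$. Since $\Lambda>0$, eventually $Q(\boldsymbol\gamma^*)>Q_0$. Moreover, $pn_x\ge m^d/d!$ and $Q_0\le Q_1$. By Proposition 2, the objective at $\boldsymbol\gamma^*$ is therefore at least

$$\frac{m^d}{d!}\Delta(\boldsymbol\gamma^*)+o(n_*)\ge c\,n_*\|\boldsymbol s^*\|+o(n_*).$$

For small fixed $\delta>0$, Proposition 1 shows that its value at $e^\delta\boldsymbol\gamma^\circ$ is $2d\delta n_*+o(n_*)$. Hence $\limsup\|\boldsymbol s^*\|\le2d\delta/c$, and $\delta$ is arbitrary. ∎

### 5.2 Preconditioning method

**Theorem 1.** *Let $\boldsymbol\gamma^*$ be any maximizer over $G$ of the likelihood for Eq. (2). Almost surely, for every $j$,*

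$$\Big(\frac{\gamma_j^*}{\gamma_j^\circ}\Big)^2=1+\frac{d+1}2\,\frac{n_x}{n_x+n_*}+o(1).$$

*In particular, $\boldsymbol\gamma^*\to\boldsymbol\gamma^\circ$ if and only if $n_x/n_*\to0$.*

*Proof.* By Eq. (5) and Proposition 3, $F$ has the form in Lemma 4 with $(p,q)=(d+1,1)$, up to an additive constant. The first entry of the minimum in Eq. (13) is at most $(d+3)/2$, so it is the smaller one. ∎

The purpose of the preconditioning method is to dispense with constraints on $\boldsymbol\gamma$. For denser evaluation points the box can indeed be removed.

**Theorem 2.** *Let $b=d(d+1)/4$, and suppose that Definition 1 holds with $h\le m^{-b-3}$. Almost surely, the likelihood eventually attains its maximum over $(0,\infty)^d$. Every maximizer and its fitted variance satisfy*

$$\boldsymbol\gamma^*\to\sqrt{\frac{d+3}2}\;\boldsymbol\gamma^\circ,\qquad \sigma_*^2\sim\Big(\frac{d+3}{d+1}\Big)^{d/2}\frac{Q_0}{n_x(d+1)}\to0.$$

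*Proof.* See Section A.3. ∎

### 5.3 Other nuggets

One might hope to remove the bias by distributing the nugget differently. The next result rules this out.

**Theorem 3.** *Replace $\mathsf P^2$ in Eq. (2) by a symmetric matrix $\mathsf W$ with $c\,\mathsf I\preceq\mathsf W\preceq C\,\mathsf I$ on $G$. It may depend on $\boldsymbol\gamma$ and on the evaluation points. Let $\boldsymbol\gamma^*$ maximize the resulting likelihood over $G$. The following hold almost surely.*

*(a) If $n_x/n_*\to\infty$, then $\liminf\gamma_j^*/\gamma_j^\circ>1$ for every $j$.*

*(b) If $\mathsf W$ does not depend on $\boldsymbol\gamma$, then Eq. (13) holds with $(p,q)=(d+1,0)$.*

*(c) For the gradient-free GP with nugget $\eta\mathsf I$, Eq. (13) holds with $(p,q)=(1,0)$.*

*Proof.* Let $Q_{\mathsf W}$ be the new data-fit term and let $D_{\mathsf W}=\ln\det(\mathsf I+\eta^{-1}\mathsf K_\nabla^{1/2}\mathsf W^{-1}\mathsf K_\nabla^{1/2})$. Choose $C_0\ge1$ with $C_0^{-1}\mathsf P^2\preceq\mathsf W\preceq C_0\mathsf P^2$. Then $Q_{\mathsf W}$ and $D_{\mathsf W}$ lie between the values of $Q$ and $D$ for the nuggets $C_0\eta$ and $\eta/C_0$.

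These nuggets are admissible and change $m$ by a factor $1+o(1)$, so Proposition 1 holds for $Q_{\mathsf W}$. Since $Q_{\mathsf W}\ge Q/C_0$, the bound $\Delta\ge cm\|\boldsymbol s\|-C$ also persists. These are the only properties of $Q$ used in Lemma 4. Furthermore, $\partial D/\partial\ln\eta=-n_{\rm eff}$ gives $D_{\mathsf W}=D+O(m^d)$. Up to a constant, $-2\ln L$ is therefore

$$n_x(d+1)\ln(Q_{\mathsf W}/Q_0)+\ln\det\mathsf W+2n_*S+o(n_*).$$

Part (b) now follows from Lemma 4. For (a), divide by $n_x$ and note that $|\ln\det\mathsf W|\le Cn_x$. Comparison with the upper corner of $G$ shows that $\Lambda$ is finite at every limit point of $\boldsymbol\gamma^*$.

For (c), delete the derivative entries from $\boldsymbol u_\nabla$. The proof of Lemma 2(b) uses only function values, so Lemmas 2 and 3 and Propositions 1–3 hold with the same proofs. The objective is $n_x\ln Q+D$, and Lemma 4 applies. ∎

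Part (a) includes the row-sum nugget of [9, Eq. (31)], because the largest absolute row sum of $\tilde{\mathsf K}_\nabla$ lies between $cn_x$ and $Cn_x$ on $G$. In (b) and (c) the maximizer moves to the upper corner of any box as $n_x/n_*\to\infty$. The preconditioner thus turns an unbounded bias into a bounded one.

## 6 Implementation of a corrected likelihood

Eq. (5) counts $n_x(d+1)$ observations, although only about $n_{\rm eff}$ of them rise above the nugget. We replace the first count by the second and drop the term that comes from $\det\mathsf P$. Estimating a prior variance with an effective count is an old idea; see MacKay [6].

**Algorithm 1: Corrected selection of the hyperparameters**

1. Choose $\eta$ as in [8]. Let $\tilde{\mathsf L}(\boldsymbol\gamma)$ denote the Cholesky factor of $\tilde{\mathsf K}_\nabla+\eta\mathsf I$.
2. At any pilot value in $G$, compute $w=n_{\rm eff}=n_x(d+1)-\eta\|\tilde{\mathsf L}^{-1}\|_F^2$.
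3. Holding $w$ fixed, find a minimizer $\boldsymbol\gamma^\dagger\in G$ of $\;w\ln Q(\boldsymbol\gamma)+2\sum_i\ln\tilde{\mathsf L}_{ii}(\boldsymbol\gamma)$.
4. Set $\sigma_\dagger^2=Q(\boldsymbol\gamma^\dagger)/w$.

Every matrix that is factorized has a condition number of at most $\kappa_{\max}$.

**Theorem 4.** *Almost surely, for every admissible sequence, $\boldsymbol\gamma^\dagger=\boldsymbol\gamma^\circ+o(1/m)$ and $\sigma_\dagger^2\to\sigma_\circ^2$.*

*Proof.* By Proposition 3, $w\sim m^d/d!$. The objective divided by $w$ thus equals $\Delta(\boldsymbol\gamma)+o(m\|\boldsymbol s\|)$, up to a constant. Comparison with $\boldsymbol\gamma^\circ$ gives

$$\Delta(\boldsymbol\gamma^\dagger)\le o(1)+o(m\|\boldsymbol s^\dagger\|).$$

The linear lower bound in Proposition 2 shows that $m\boldsymbol s^\dagger$ is bounded, so $\limsup\Delta(\boldsymbol\gamma^\dagger)\le0$. The last part of that proposition then forces $m\boldsymbol s^\dagger\to\mathbf0$ and $\Delta(\boldsymbol\gamma^\dagger)\to0$. Hence $Q(\boldsymbol\gamma^\dagger)\sim Q_1\sim\sigma_\circ^2w$. ∎

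## 7 Results for common sampling plans

**A fixed bound on the condition number.** Use the nugget of [8] with a bounded sequence of points whose empirical distribution converges to a density that is bounded below on $B$. Independent uniform points are an example. The unconstrained maximizer then satisfies, almost surely,

$$\lim_{\kappa_{\max}\to\infty}\ \limsup_{n_x\to\infty}\ \Big\|\boldsymbol\gamma^*-\sqrt{\tfrac{d+3}2}\,\boldsymbol\gamma^\circ\Big\|=0.$$

If this failed, we could choose violating problems with $\kappa_{\max}\to\infty$ and with $n_x$ so large that Definition 1 holds for $h=(\ln\kappa_{\max})^{-b-3}$ and $\rho=ch^d$. That would contradict Theorem 2.

**A constant or decaying nugget.** On regular grids in $B$, take $\eta=\eta_0n_x^{-a}$ for any $\eta_0>0$ and $a\ge0$. Theorem 2 applies with $h=m^{-b-3}$ and $\rho=ch^d$. No polynomial decay of the nugget reduces the limiting bias.

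**The condition number needed for consistency.** For admissible sequences that obey Eq. (3), Theorem 1 shows that the uncorrected estimator over $G$ is consistent exactly when

$$\frac{\ln\kappa_{\max}}{n_x^{1/(d+1)}\ln n_x}\to\infty.$$

In contrast, Algorithm 1 allows $\kappa_{\max}$ to grow arbitrarily slowly.

## 8 Conclusions

Preconditioning removes the constraint on the condition number from the likelihood optimization, but the bound still moves the maximizer. Once the number of evaluation points is much larger than $n_*$, the fitted length scales are too short by the factor $\sqrt{(d+3)/2}$. The factor is the same in every direction, so their ratios remain correct. The mean of the surrogate also remains accurate on $B$, as Eq. (16) below shows. Table 1 compares the methods.

**Table 1.** Asymptotic value of $(\gamma_j/\gamma_j^\circ)^2$ at the selected hyperparameters, when the upper limits of $G$ are inactive.

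| Method | Value | As $n_x/n_*\to\infty$ |
|---|---|---|
| Gradient-free, nugget $\eta\mathsf I$ | $1+\dfrac{n_x}{2n_*}$ | unbounded |
| Gradient-enhanced, nugget $\eta\mathsf I$ | $1+\dfrac{(d+1)n_x}{2n_*}$ | unbounded |
| Preconditioned | $1+\dfrac{(d+1)n_x}{2(n_x+n_*)}$ | $\dfrac{d+3}2$ |
| Algorithm 1 | $1$ | $1$ |

These results concern global optimizers in exact arithmetic and fixed dimension. Since $m$ grows slowly, the limits need not be accurate predictions at a particular threshold such as $\kappa_{\max}=10^{10}$, and we have not tested them numerically. Rates of convergence and other kernels remain to be studied.

## A Proofs

### A.1 Proof of Proposition 1

We first find the growth of the truncated norms.

**Lemma 5.** *For fixed $\boldsymbol\gamma>\boldsymbol\gamma^\circ$, almost surely as $M\to\infty$,*

$$T_M^*\sim T_M(f_0)\sim\frac{\sigma_\circ^2(M/2)^{d/2}}{\Gamma(1+d/2)}\,e^{\Lambda(\boldsymbol\gamma)}.$$

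*Proof.* Let $H_\nu$ be the Hermite polynomials that are orthonormal for the standard normal distribution, and let $H_\alpha$ be their tensor products. Their generating function gives

$$c_\alpha(e^{\mathrm i\boldsymbol\omega\cdot\boldsymbol x})=\mathrm i^{|\alpha|}H_\alpha(\omega_1/\gamma_1,\dots,\omega_d/\gamma_d).$$

Each $c_\alpha$ is a finite combination of derivatives at the origin. The spectral measure of $k(\cdot,\cdot;\boldsymbol\gamma^\circ)$ is normal with variances $(\gamma_j^\circ)^2$. For finitely many real $a_\alpha$ it follows that

$$\mathbb E\Big(\sum_\alpha a_\alpha c_\alpha(f_0)\Big)^2=\sigma_\circ^2\,\mathbb E\Big|\sum_\alpha a_\alpha\mathrm i^{|\alpha|}H_\alpha(\boldsymbol\xi)\Big|^2\le\sigma_\circ^2\prod_jr_j^{-1/2}\sum_\alpha a_\alpha^2.\tag{14}$$

Here the $\xi_j\sim N(0,r_j)$ are independent and $r_j=(\gamma_j^\circ/\gamma_j)^2<1$. The inequality holds because the density of $\boldsymbol\xi$ is at most $\prod_jr_j^{-1/2}$ times the standard normal density.

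Mehler's formula states that $\sum_\nu z^\nu H_\nu(x)^2=(1-z^2)^{-1/2}e^{zx^2/(1+z)}$ for $0\le z<1$. Taking expectations and letting $z\uparrow1$ gives

$$\sum_\alpha z^{|\alpha|}\,\mathbb E\,c_\alpha(f_0)^2=\sigma_\circ^2\prod_j\big[(1-z)(1+z-2r_jz)\big]^{-1/2}\sim\frac{\sigma_\circ^2e^{\Lambda(\boldsymbol\gamma)}}{2^{d/2}(1-z)^{d/2}}.$$

The Tauberian theorem [2, Section XIII.5] says that if $a_\nu\ge0$ and $\sum a_\nu z^\nu\sim A(1-z)^{-p}$, then $\sum_{\nu\le M}a_\nu\sim AM^p/\Gamma(1+p)$. This proves the stated formula for $\mathbb E\,T_M(f_0)$.

By Eq. (14), the covariance matrix $\mathsf C$ of the coefficients with $|\alpha|\le M$ has bounded norm. Thus $\operatorname{Var}T_M(f_0)=2\operatorname{tr}\mathsf C^2\le C\,\mathbb E\,T_M(f_0)$. Chebyshev's inequality and the Borel–Cantelli lemma give $T_M(f_0)\sim\mathbb E\,T_M(f_0)$ along $M=\nu^3$. Monotonicity in $M$ extends this to all $M$.

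Finally,

$$T_M(f_0)-T_M^*=\Big(\sum_{|\alpha|\le M}c_\alpha(1)c_\alpha(f_0)\Big)^2\Big/\,T_M(1).$$

By Eq. (14) this is the square of a centred normal variable with bounded variance. It is therefore $O(\ln M)$ almost surely. ∎

Lemma 5 holds simultaneously for all rational $\boldsymbol\gamma'>\boldsymbol\gamma^\circ$. Letting $\delta\to0$ in Lemma 3 gives $\ln(Q(\boldsymbol\gamma')/Q_0)\to\Lambda(\boldsymbol\gamma')$ at these points.

Now let $\boldsymbol\gamma\to\boldsymbol\gamma^\infty$. For rational $\boldsymbol\gamma'>\max(\boldsymbol\gamma^\infty,\boldsymbol\gamma^\circ)$, Eq. (10) gives

$$\liminf\ln\frac{Q(\boldsymbol\gamma)}{Q_0}\ge\Lambda(\boldsymbol\gamma')-\sum_j\ln\frac{\gamma_j'}{\gamma_j^\infty}.$$

As $\boldsymbol\gamma'\downarrow\max(\boldsymbol\gamma^\infty,\boldsymbol\gamma^\circ)$, the right-hand side tends to $\Lambda(\boldsymbol\gamma^\infty)$, whether this is finite or infinite. If $\boldsymbol\gamma^\infty>\boldsymbol\gamma^\circ$, rational $\boldsymbol\gamma'\uparrow\boldsymbol\gamma^\infty$ give the matching upper bound. ∎

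### A.2 Proof of Proposition 2

Let $N_M=\binom{M+d}d$. Let $\boldsymbol y$ be uniformly distributed on the simplex $\{\boldsymbol y\ge\mathbf0:\sum_jy_j\le1\}$, so that $\mathbb E\,y_j=1/(d+1)$.

**Lemma 6.** *There is $c_1>0$, depending only on $d$, such that the following hold almost surely. For all large integers $M$ and all $\boldsymbol s\in M^{-2}\mathbb Z^d$ with $\|\boldsymbol s\|\le M$,*

$$T_M^*\ge\tfrac12c_1\sigma_\circ^2N_M\exp\Big(-\frac{2MS}{d+1}+c_1M\|\boldsymbol s\|\Big).$$

*If such points satisfy $M\boldsymbol s\to\boldsymbol a$ as $M\to\infty$, then $\liminf T_M^*/(\sigma_\circ^2N_M)\ge\mathbb E\,e^{-2\boldsymbol a\cdot\boldsymbol y}$.*

*Proof.* Fix $M$ and $\boldsymbol s$. Consider weights $0\le w_\alpha\le e^{-2\alpha\cdot\boldsymbol s}$ for $|\alpha|\le M$, with $w_0=0$, sum $V>0$, and $\max w_\alpha\le C_0V/N_M$.

Let $\beta$ be a function of $\zeta_0$. Multiplying power series shows that, for $\alpha\ne0$, the coefficient $c_\alpha(f-\beta)$ equals $\sigma_\circ e^{-\alpha\cdot\boldsymbol s}\zeta_\alpha$ plus a function of the $\zeta_{\alpha'}$ with $|\alpha'|<|\alpha|$. For standard normal $\zeta$ and $t>0$ we have $\mathbb E\,e^{-t(a\zeta+a')^2}\le(1+2ta^2)^{-1/2}$. Successive conditioning gives

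$$\mathbb E\,e^{-tT_M(f-\beta)/\sigma_\circ^2}\le\prod_\alpha(1+2tw_\alpha)^{-1/2}\le\exp\big(-tV+t^2C_0V^2/N_M\big).$$

By Markov's inequality, $T_M(f-\beta)\le(1-\delta)\sigma_\circ^2V$ has probability at most $e^{-\delta^2N_M/(4C_0)}$.

Since $c_0(f-\beta)=f(\mathbf0)-\beta$, any $\beta$ with $T_M(f-\beta)\le\sigma_\circ^2V$ lies within $\sigma_\circ\sqrt V$ of $f(\mathbf0)$. Round it to the nearest value $f(\mathbf0)+i\sigma_\circ\sqrt V/N_M$ with integer $|i|\le N_M$. These values are functions of $\zeta_0$, and the rounding changes $\sqrt{T_M}$ by at most $\sigma_\circ\sqrt{V/N_M}$. For fixed $0<\delta<1/2$ and large $M$, we obtain

$$\Pr\big(T_M^*\le(1-2\delta)\sigma_\circ^2V\big)\le(2N_M+1)\,e^{-\delta^2N_M/(4C_0)}.$$

This remains summable in $M$ after a union bound over the polynomially many $\boldsymbol s$. We apply the Borel–Cantelli lemma with two choices of weights.

The centroid of the simplex is an interior point. Hence there is $c_1>0$ such that, for large $M$ and every $\boldsymbol s$, at least $c_1N_M$ nonzero indices satisfy

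$$-2\alpha\cdot\boldsymbol s\ge-\frac{2MS}{d+1}+c_1M\|\boldsymbol s\|.$$

Give these indices the exponential of the right-hand side as their weight, and give the others weight zero. With $\delta=1/4$, this proves the first claim.

For the second claim, restrict to $M\|\boldsymbol s\|\le A$, where $A$ is an integer, and take $w_\alpha=e^{-2\alpha\cdot\boldsymbol s}$ for $\alpha\ne0$. Then $V/N_M$ is a Riemann sum that converges to $\mathbb E\,e^{-2\boldsymbol a\cdot\boldsymbol y}$. It remains to let $\delta\to0$ through rational values. ∎

Given $\boldsymbol\gamma\in G$, let $M=\lfloor(1-\delta)m\rfloor$ and round $\boldsymbol s$ up to $\boldsymbol s'\in M^{-2}\mathbb Z^d$. Then $M\|\boldsymbol s-\boldsymbol s'\|\to0$, and Eq. (10) gives $Q(\boldsymbol\gamma)\ge e^{-d/M^2}Q(\boldsymbol\gamma')$.

Apply Lemmas 3 and 6 at $\boldsymbol\gamma'$, using a slightly larger box. The error $e^{-\delta\ell/5}$ in Lemma 3 is negligible, because $T_M^*\ge e^{-Cm}$ and $m=o(\ell)$. We obtain

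$$\Delta(\boldsymbol\gamma)\ge c_1M\|\boldsymbol s\|-\frac{2(m-M)|S|}{d+1}-C.$$

For small fixed $\delta$ this is at least $cm\|\boldsymbol s\|-C$.

If $m\boldsymbol s\to\boldsymbol a$, the second claim of Lemma 6 gives $\liminf Q/Q_1\ge(1-\delta)^d\,\mathbb E\,e^{-2(1-\delta)\boldsymbol a\cdot\boldsymbol y}$. Letting $\delta\to0$ yields

$$\liminf\Delta(\boldsymbol\gamma)\ge\ln\mathbb E\,e^{-2\boldsymbol a\cdot(\boldsymbol y-\mathbb E\boldsymbol y)}.$$

By Jensen's inequality this is nonnegative, and it is positive for $\boldsymbol a\ne\mathbf0$.

At $\boldsymbol\gamma^\circ$, the strong law of large numbers gives $T_M(f_0)=\sigma_\circ^2\sum_{|\alpha|\le M}\zeta_\alpha^2\sim\sigma_\circ^2M^d/d!$. The upper bound in Lemma 3 then shows that $\limsup\Delta(\boldsymbol\gamma^\circ)\le0$, so $\Delta(\boldsymbol\gamma^\circ)\to0$. ∎

### A.3 Proof of Theorem 2

Here $n_x\ge cm^{d(b+3)}$, so $n_*$ and $m^d\ell$ are both $o(n_x)$. It suffices to show that maximizers exist and remain in a compact subset of $(0,\infty)^d$. Theorem 1, which holds for all boxes simultaneously, and Proposition 1 then give the two limits. Throughout, $(\beta,g)$ is the minimizer in Eq. (9) and $u=f-\beta-g$.

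*Step 1: polynomial bounds.* For every $\boldsymbol\gamma>\mathbf0$, the reproducing property gives $|g|\le\sqrt Q$ and $|\partial_jg|\le\gamma_j\sqrt Q$. We also have $|u|_{\boldsymbol\gamma}^2/\rho\le\varepsilon Q/\rho\le Q$. By Eq. (8), every cube of side $h$ in $B$ contains a point where $|f-\beta|\le2\sqrt Q$ and $|\partial_jf|\le2\gamma_j\sqrt Q$.

Almost surely $\partial_jf(\mathbf0)\ne0$ for all $j$, and in particular $f$ is not constant on $B$. Hence $Q\ge c$ and $Q\gamma_j^2\ge c$, uniformly in $\boldsymbol\gamma$. Since $D\ge0$,

$$e^{F/n_x}\ge Q\prod_j(Q\gamma_j^2)\ge c\max_j\max\{Q,\gamma_j^2,\gamma_j^{-2}\}.$$

The continuous function $F$ therefore attains its minimum. By Propositions 1 and 3, $e^{F/n_x}\le Cm^{2b}$ at $2\boldsymbol\gamma^\circ$. From now on let $\boldsymbol\gamma$ be a minimizer of $F$. Then

$$Q^{d+1}\prod_j\gamma_j^2\le Cm^{2b},\qquad \max\{\sqrt Q,\ |\beta|,\ \gamma_1,\dots,\gamma_d\}\le Cm^b.\tag{15}$$

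On $\mathbb C^d$ we have $\sum_\alpha|\phi_\alpha(\boldsymbol z)|^2=\exp(2\sum_j\gamma_j^2(\operatorname{Im}z_j)^2)$. Together with Eq. (11), this gives

$$|u(\boldsymbol z)|\le m^C\exp\Big(C\|\boldsymbol z\|^2+\sum_j\gamma_j^2(\operatorname{Im}z_j)^2\Big).$$

*Step 2: the residual is small on $B$.* Let $B'\subset B$ be a cube of side $m^{-b-1}$ with centre $\boldsymbol x_0$. For $\boldsymbol x\in B'$ and complex $|z|\le m$, Step 1 gives $|u(\boldsymbol x_0+z(\boldsymbol x-\boldsymbol x_0))|\le m^C$. By Cauchy's estimate, $u$ differs on $B'$ from its Taylor polynomial of degree $\lceil m\rceil$ by at most $m^{C-m}=e^{-\ell+o(\ell)}$.

By Eq. (8), every cube of side $h$ in $B'$ contains a point where $|u|\le e^{-\ell/2+o(\ell)}$. Since $h\le m^{-b-3}$, Lemma 1 applies to the Taylor polynomial on $B'$. As $B'$ was arbitrary,

$$\sup_B|u|\le e^{-\ell/2+o(\ell)}.\tag{16}$$

*Step 3: the residual is small on a larger box.* Let $R_j=\max\{1,\ c_0\sqrt m/\max(1,\gamma_j)\}$, where $0<c_0\le1/4$ will be fixed shortly. Take $\boldsymbol x\in\prod_j[0,R_j]$. Let $U(z)$ be the value of $u$ at the point whose $j$-th coordinate is $zx_j/c_0$ if $R_j>1$, and $x_j$ otherwise. Then $U(c_0)=u(\boldsymbol x)$.

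Step 1 gives $|U|\le e^{C_1m}$ on the unit disc, with $C_1$ independent of $c_0$. Eq. (16) bounds $|U|$ on $[0,m^{-1/2}]$. Interpolate $U$ at the $M=\lceil m/2\rceil$ nodes $i/(M\sqrt m)$, $1\le i\le M$. By Lagrange's formula, the interpolant at $c_0$ has magnitude at most

$$\frac{(2M\sqrt m)^{M-1}}{(M-1)!}\,e^{-\ell/2+o(\ell)}=e^{-\ell/4+o(\ell)}.$$

Hermite's contour formula on the unit circle bounds the interpolation error at $c_0$ by $2e^{C_1m}(2c_0)^M$. Fixing $2c_0<e^{-2C_1}$, we conclude that $u\to0$ uniformly on $\prod_j[0,R_j]$.

*Step 4: a lower bound on $Q$.* Let $\psi(\boldsymbol x)=\prod_j\chi''(x_j)$ for a nonzero $\chi\in C_c^\infty(0,1)$. For $\boldsymbol\nu\in\mathbb Z^d$ put $Z_{\boldsymbol\nu}(v)=\int v(\boldsymbol\nu+\boldsymbol x)\psi(\boldsymbol x)\,d\boldsymbol x$. These functionals annihilate constants. The field $Z_{\boldsymbol\nu}(f)$ is stationary, centred and Gaussian, with positive variance and square-summable covariances.

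For a dyadic box $J=\prod_j\{0,\dots,2^{i_j}-1\}$, Chebyshev's inequality shows that $\sum_JZ_{\boldsymbol\nu}(f)^2$ falls below half its mean with probability at most $C/|J|$. These probabilities are summable over all dyadic boxes, and $Z_{\mathbf0}(f)\ne0$ almost surely. Hence, almost surely, $\sum_JZ_{\boldsymbol\nu}(f)^2\ge c|J|$ for every such $J$.

Choose $2^{i_j}\le R_j<2^{i_j+1}$. By Step 3, $Z_{\boldsymbol\nu}(g)=Z_{\boldsymbol\nu}(f)+o(1)$ uniformly on $J$. Let $\alpha_j=2$ if $\gamma_j<1$, and $\alpha_j=0$ otherwise. Integration by parts and Eq. (7) give

$$c\prod_jR_j\le\sum_JZ_{\boldsymbol\nu}(g)^2\le C\|\partial^\alpha g\|_{L^2}^2\le C\,Q\prod_j\gamma_j^{2\alpha_j-1}.$$

Thus $Q\ge c\,m^{d/2}\prod_j\max(1,\gamma_j^{-3})$. Substituting this into the first inequality of Eq. (15) yields $\prod_j\max(\gamma_j,\gamma_j^{-1})^2\le C$, which is the required compactness. ∎
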